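\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Sharp Limits for Multi-threshold Tests of Community Structure\\ in Weighted Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A weighted network is often analyzed by dichotomizing it at many thresholds and combining summaries of the resulting binary graphs. Yuan and Shang showed that using one threshold shrinks the region in which community structure can be tested consistently. We ask whether many thresholds repair this loss, in their two-community model on $n$ nodes with continuous exponential-family weights. The analyst may ask arbitrary yes/no questions, adaptively, each about one dichotomized graph at a freely chosen threshold. We obtain three results. (a) With $o(n/\log^3 n)$ questions, the limit for consistent testing is exactly that of the best single threshold. (b) This budget is sharp up to logarithmic factors, since $O(n\log^2 n)$ questions give a consistent test everywhere strictly above the limit of the weighted network. (c) Below the limit in (a), we find the optimal asymptotic power of a diverging number $o(n/\log^3n)$ of questions, for the null hypothesis with the same one-edge marginal. The lower bound comes from showing that short transcripts cannot distinguish the planted model from a Markov projection of it.
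\end{abstract}

\section{Introduction}

Most tools of network analysis are designed for binary graphs, so weighted networks are commonly dichotomized. The resulting loss of information has been documented empirically in \cite{TB11}. Yuan and Shang \cite{YS22} quantified it for the problem of testing community structure. For the weighted network, the limit for consistent testing is $\lambda=1$, where $\lambda$ is a normalized Fisher information of one weight. For the graph that keeps a fraction $t$ of the edges, the limit is $\rho(t)=1$, where $\rho(t)\le\lambda$ is the Fisher information of one edge indicator. For exponential weights, $\lambda/\max_t\rho(t)\approx1.544$.

In applications one seldom commits to a single threshold. It is usual to compute graph metrics along a range of thresholds, and then to integrate them \cite{GNBS11} or scan them for significant values \cite{D15}. The dichotomized graphs together determine the weights. One may therefore hope that the loss found in \cite{YS22} disappears in such an analysis. To our knowledge, no limit has been established for procedures of this kind.

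The closest lower bounds come from communication complexity. The distributed data processing inequality of \cite{BGMNW16} applies when the parties' data are independent given the parameter. Lower bounds for planted structures, with the entries or rows of a matrix divided among parties or streamed, are given in \cite{RWYZ21,GHPS26}. Two parties with correlated samples are treated in \cite{HLPS19}. Our situation is different. There is a continuum of parties, one for each threshold. Each sees every pair of nodes, neighboring parties hold almost identical graphs, and we need the exact constant in the limit.

This paper makes the following contributions. (a) We prove that a procedure which extracts $o(n/\log^3n)$ bits from the dichotomized graphs has the same limit as the best single threshold. The summaries and thresholds are arbitrary and may be chosen adaptively, and there is no computational restriction. (b) We show that $O(n\log^2n)$ bits suffice whenever $\lambda>1$. Thus, between the two limits of \cite{YS22}, the number of bits required is $n^{1+o(1)}$. (c) We determine the optimal power in the setting of (a). It is generally larger than the power of any one threshold, although the limit is the same.

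Section \ref{sec:main} states the results and gives examples. Section \ref{sec:proof} contains the proofs.

\subsection{Problem Formulation}

Let $F$ be a fixed continuous distribution on $\mathbb R$. Let $S$ be a fixed function such that, under $F$,
\[
\EE S=0,\qquad \EE S^2=\lambda>0,\qquad \EE e^{c|S|}<\infty\quad\text{for some }c>0 .
\]
Define $dP\propto e^{S/\sqrt n}dF$ and $dQ\propto e^{-S/\sqrt n}dF$. This includes the exponential families of \cite{YS22} at an interior parameter $\boldsymbol\tau$. In their notation, $S=-\boldsymbol\tau_{\boldsymbol d}^T(\boldsymbol T-D\psi(\boldsymbol\tau))$ and $\lambda=\boldsymbol\tau_{\boldsymbol d}^TD^2\psi(\boldsymbol\tau)\boldsymbol\tau_{\boldsymbol d}$. These assumptions are in force throughout.

Under the alternative $\PP_1$, the labels $\sigma_1,\dots,\sigma_n$ are independent uniform signs. Given the labels, the weights $A_{ij}$, $i<j$, are independent, with law $P$ if $\sigma_i=\sigma_j$ and law $Q$ otherwise. Under the null $\PP_0$, the weights are independent with law $\bar F=(P+Q)/2$. A test is \emph{consistent} if both of its error probabilities tend to zero.

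The null in \cite{YS22} has weight law $F$. Since $d\bar F/dF\ge1-O(1/n)$ and $\|d\bar F/dF-1\|_{L^2(F)}=O(1/n)$, both $\chi^2$ divergences between the two nulls are bounded. They are therefore mutually contiguous, and our statements about consistency hold for either one.

For a pair $e=ij$, put $U_e=\bar F([A_e,\infty))$. The dichotomized graph of density $t\in[0,1]$ is
\[
G_t=\{e:U_e\le t\}.
\]

\begin{Definition}
A \emph{sweep} with $b$ questions and width $w\ge0$ is a binary decision tree of depth at most $b$. Each internal node specifies an interval $I\subset[0,1]$ of length at most $w$, and branches on a measurable yes/no function of the labeled graphs $(G_t)_{t\in I}$. Each leaf accepts or rejects. The leaf reached is the \emph{transcript} $\Pi$. The tree may depend on $n$, $F$, $S$ and on independent randomness.
\end{Definition}

With $w=0$, each question concerns one graph. An exact count of a fixed motif takes $O(\log n)$ questions. So does a clustering coefficient, an average path length, the maximal modularity or an eigenvalue, to any fixed polynomial precision. A vanishing width also covers procedures that visit every threshold. With $w=1/\log n$, the integral or the maximum over all $t$ of such a metric takes $O(\log^2n)$ questions, again to polynomial precision.

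\subsection{Notation}

Let $x_t$ be the upper $t$-quantile of $F$, and define
\begin{equation}\label{eq:def}
s(t)=S(x_t),\qquad a(t)=\int_0^ts,\qquad \rho(t)=\frac{a(t)^2}{t(1-t)},\qquad h(t)=s(t)+\frac{a(t)}{1-t}.
\end{equation}
The function $\rho$ is the quantity that gives the limit for a dichotomized network in \cite{YS22}. It is continuous on $[0,1]$ with $\rho(0)=\rho(1)=0$. We write $\rho^*=\max_t\rho(t)$. The function $h$ is the score of the hazard rate \cite{EJ90}.

We write $\sigma_T=\prod_{i\in T}\sigma_i$, so that $\sigma_e=\sigma_i\sigma_j$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Relative entropy and total variation distance are $\KL$ and $\TV$. The standard normal distribution function is $\Phi$, and $\varphi(r)=r\log r-r+1$. Constants $c,C$ do not depend on $n$ or on the sweep.

\section{Sharp Limits for Sweeps and the Cost of Recovering the Lost Information}\label{sec:main}

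\subsection{Sharp Limit for Sweeps}

\begin{Theorem}\label{thm:limit}
The following statements hold.
\begin{itemize}
\item[(I)] If $\rho^*<1$, no sweep with $b_n=o(n/\log^3n)$ questions and width $w_n\to0$ is consistent.
\item[(II)] If $\rho^*\ge1$, there is a consistent sweep with one question and width zero.
\end{itemize}
\end{Theorem}

Part (I) is the main result. For $\rho^*>1$, part (II) is due to \cite{YS22}. In the range $\rho^*<1<\lambda$, a bounded number of dichotomized graphs jointly reveal the community structure. Part (I) says that short summaries of them do not, however many thresholds are used.

\subsection{Cost of Recovering the Lost Information}

\begin{Theorem}\label{thm:cost}
If $\lambda>1$, there is a consistent sweep of width zero with $O(n\log^2n)$ questions. It uses a bounded number of thresholds.
\end{Theorem}

Hence the budget in Theorem \ref{thm:limit}(I) is optimal up to a factor of order $\log^5n$ whenever $\rho^*<1<\lambda$. The sweep in Theorem \ref{thm:cost} is adaptive. We do not determine the budget required by non-adaptive sweeps, which may be larger.

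\subsection{Optimal Power}

When $\rho^*<1$, define $\Delta>0$ and the function $g$ on $[0,1]$ by
\begin{equation}\label{eq:Delta}
\Delta^2=\frac12\int_0^1\frac{\rho(t)^2}{1-\rho(t)}\,h(t)^2\,dt,\qquad g(\gamma)=\Phi\big(\Delta+\Phi^{-1}(\gamma)\big).
\end{equation}
The integral is finite because $\int_0^1h^2=\lambda$; see \eqref{eq:hazard}.

\begin{Theorem}\label{thm:power}
Suppose that $\rho^*<1$, $b_n=o(n/\log^3n)$ and $w_n\to0$.
\begin{itemize}
\item[(I)] Uniformly over sweeps with $b_n$ questions and width $w_n$,
\[
\PP_1(\mathrm{reject})\le g\big(\PP_0(\mathrm{reject})\big)+o(1).
\]
\item[(II)] If $b_n\to\infty$ and $\gamma\in(0,1)$, some sweep with $b_n$ questions and width zero has asymptotic level $\gamma$ and asymptotic power $g(\gamma)$.
\end{itemize}
\end{Theorem}

The optimal sweep uses only the signed cycle counts of the graphs $G_t$. For one binary graph, the optimal power has the same form with $\Delta^2$ replaced by $\sum_{k\ge3}\rho(t)^k/(2k)$; see \cite{B18,BM17}. By the equality case of Cauchy--Schwarz in \eqref{eq:grid}, $\Delta^2$ is strictly larger unless $s$ is constant on both sides of $t$.

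\medskip
\noindent{\bf Example 1 (Exponential weights).} Let $P,Q$ have rates $\tau(1\mp d/\sqrt n)$. Then $\lambda=d^2$ and $\rho(t)=d^2t\log^2t/(1-t)$, so $\rho^*=d^2/\kappa_0$ with $\kappa_0=\min_{x>0}(e^x-1)/x^2\approx1.544$. For $1<d^2<\kappa_0$, the number of questions required for consistency is $n^{1+o(1)}$. For $d^2\ge\kappa_0$, one question suffices. Here $h^2=d^2+\rho'$, so $\Delta^2=\frac{d^2}2\int_0^1\rho^2/(1-\rho)$.

\medskip
\noindent{\bf Example 2 (Normal weights).} Let $P,Q$ be $N(\pm d/\sqrt n,1)$. Then $\lambda=d^2$ and $\rho^*=2d^2/\pi$. The corresponding range is $1<d^2<\pi/2$.

\section{Proofs of the Main Results}\label{sec:proof}

Given $\sigma$, the variable $U_e$ has density $1+\sigma_es_n(t)/\sqrt n$ on $(0,1)$. Here $s_n$ is the function $\sqrt n\tanh(S/\sqrt n+c_n)$, for a constant $c_n=O(n^{-3/2})$, composed with the upper quantile function of $\bar F$. Since $d\bar F/dF\to1$ in every $L^p(F)$, approximating $s$ by continuous functions shows that $s_n\to s$ in $L^2(0,1)$.

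The functions $s_n$ have uniformly exponential tails. Truncating them at a large multiple of $\log n$ and recentering changes $\PP_1$ by $o(1)$ in total variation. So we assume from now on that
\[
|s_n|/\sqrt n\le\varepsilon:=C\log n/\sqrt n .
\]
Define $a_n,\rho_n,h_n$ from $s_n$ as in \eqref{eq:def}. Then $\rho_n\to\rho$ uniformly by Cauchy--Schwarz, and $h_n\to h$ in $L^2$ by Hardy's inequality. For uniform $U$, differentiation in $t$ verifies the identity
\begin{equation}\label{eq:hazard}
\EE\big(\EE[s_n(U)\mid U\wedge t]\big)^2=\int_0^ts_n^2+\frac{a_n(t)^2}{1-t}=\int_0^th_n^2 .
\end{equation}

We use the following bound \cite[Section 4]{LHY18}. Let $W$ be a symmetric $n\times n$ matrix with independent centered entries on and above the diagonal. Suppose that $|W_{ij}|\le m$ and $\sum_j\EE W_{ij}^2\le\varsigma^2$ for all $i$. Then, for $0<\delta\le1$ and $x>0$,
\begin{equation}\label{eq:norm}
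\PP\big(\|W\|>2(1+\delta)\varsigma+x\big)\le n\exp(-c_\delta x^2/m^2).
\end{equation}

Section \ref{sec:post} shows that, below the limit, quadratic forms in the labels have bounded posterior variance. Section \ref{sec:markov} uses this to replace $\PP_1$ by a law with bounded relative entropy from $\PP_0$. The theorems are then proved in Sections \ref{sec:pf1} and \ref{sec:pf2}.

\subsection{The Posterior Below the Limit}\label{sec:post}

In this subsection each pair $e$ carries an observation $x_e$ in a finite set. Under $\PP_0$ the observations are independent with law $\pi$. Under $\PP_1$, given $\sigma$, they are independent with laws $(1+\sigma_eJ(x))\pi(x)$. We assume that
\begin{equation}\label{eq:channel}
\EE_\pi J=0,\qquad |J|\le\varepsilon,\qquad \varrho:=n\,\EE_\pi J^2\le\bar\varrho<1,
\end{equation}
where $\bar\varrho$ is fixed and $n$ is large. We call $\varrho$ the \emph{information} of the observation. Constants may depend on $\bar\varrho$, but not otherwise on $\pi$ or $J$.

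Put $J_e=J(x_e)$. The likelihood ratio is $Z=2^{-n}\sum_\sigma\prod_e(1+J_e\sigma_e)$, and $\la\cdot\ra$ denotes posterior expectation. For a set $V$ of nodes, $Z_V$ and $\la\cdot\ra_V$ are defined in the same way after discarding all pairs that meet $V$. Let $c_e$ be the posterior mean of $\sigma_e$ given all observations except $x_e$.

The first lemma is an instance of the information percolation bounds of \cite{AB20,PW20}. We include the short proof.

\begin{Lemma}\label{lem:perc}
Let $\varrho'=\varrho/(1-\varepsilon)$. Then $\EE_1c_e^2\le\varrho'^2/\{n(1-\varrho')\}$. Moreover, let $R=n^{-1}\sum_{k\notin V}\sigma_k^1\sigma_k^2$ be the overlap of two independent samples from $\la\cdot\ra_V$. Then $\EE_1\la R^{2p}\ra_V\le C_pn^{-p}$ for every integer $p\ge1$.
\end{Lemma}

\begin{proof}
Fix a set $T$. One pair at a time, replace $x_e$ by an observation that reveals $\sigma_e$ with probability $\varrho'/n$ and is otherwise blank. We check that this cannot decrease $\EE_1\la\sigma_T\ra^2$.

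Condition on the other observations. Let $m$ be the conditional mean of $\sigma_e$, and write the conditional mean of $\sigma_T$ given also $\sigma_e$ as $q_0+q_1\sigma_e$. Observing $x_e$ increases the expected squared posterior mean of $\sigma_T$ by
\[
q_1^2(1-m^2)^2\,\EE_\pi\frac{J^2}{1+mJ}\le q_1^2(1-m^2)\frac{\varrho'}n .
\]
The right side is the increase produced by the new observation.

Hence $\EE_1\la\sigma_T\ra^2$ is at most the probability that every component of $G(n,\varrho'/n)$, restricted to the observed pairs, contains an even number of points of $T$. Counting paths of length at least two gives $\EE_1c_e^2\le\sum_{k\ge2}n^{k-1}(\varrho'/n)^k$, which is the first claim.

For the second claim, let $\mathcal C(i)$ be the component of $i$. Expanding the power and pairing the indices gives
\[
\EE_1\la(nR)^{2p}\ra_V\le(2p-1)!!\,\EE\Big(\sum_i|\mathcal C(i)|\Big)^p\le(2p-1)!!\,n^p\,\EE|\mathcal C(1)|^p .
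\]
The last moment is bounded by comparison with a subcritical branching process.
\end{proof}

Let $\Lambda$ be the largest eigenvalue of the posterior covariance matrix of the vector $(\sigma_e)_e$, which has $\binom n2$ coordinates.

\begin{Lemma}\label{lem:cov}
Under \eqref{eq:channel}, $\EE_1\Lambda\le C$.
\end{Lemma}

For the Sherrington--Kirkpatrick model, El Alaoui and Gaitonde \cite{EG24} bound the covariance of the spins themselves by exhibiting an approximate inverse. We carry this idea over to products of two spins, using the Bethe Hessian \cite{SKZ14} and the graphical expansion of \cite{ALR87}.

\begin{proof}
\emph{Step 1: an approximate inverse.} Define the symmetric matrix $B$ by
\[
B_{ii}=1+\sum_{j\ne i}\frac{J_{ij}^2}{1-J_{ij}^2},\qquad B_{ij}=-\frac{J_{ij}}{1-J_{ij}^2}\quad(i\ne j).
\]
Fix a small $\delta>0$. By \eqref{eq:norm} and Hoeffding's inequality, the event
\[
\Omega=\Big\{\|(J_{ij})\|\le2\sqrt\varrho+\delta,\ \ \max_i\Big|\sum_jJ_{ij}^2-\varrho\Big|\le\delta\Big\}
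\]
has $\PP_0(\Omega^c)\le n^{-10}$, where $J_{ii}=0$. On $\Omega$, the matrix $B$ is within $\delta+o(1)$ of $(1+\varrho)I-(J_{ij})$ in operator norm. Since $1+\varrho-2\sqrt\varrho\ge(1-\sqrt{\bar\varrho})^2$, we have $cI\preceq B\preceq CI$ there.

Also $\EE_0Z^2\le\EE\exp\{\varrho(\sum_i\sigma_i)^2/(2n)\}\le(1-\varrho)^{-1/2}$, so $\PP_1(\Omega^c)\le Cn^{-5}$. As $\Lambda\le n^2$ always, it suffices to work on $\Omega$.

\emph{Step 2: an exact identity.} For a graph $\Gamma$ on the nodes, let $d_i$ be the degree of $i$, let $\hat d_i=2\lfloor d_i/2\rfloor$, and let $\partial\Gamma$ be the set of nodes of odd degree. For a function $f$ of $\Gamma$, put
\[
[f]_T=Z^{-1}\sum_{\Gamma:\,\partial\Gamma=T}f(\Gamma)\prod_{e\in\Gamma}J_e .
\]
Let $y_e=J_e\sigma_e$ and $z=B\sigma$. Then $\sigma_iz_i=1-\sum_{e\ni i}y_e/(1+y_e)$. For $i\ne j$ define
\begin{equation}\label{eq:omega}
\omega_{ij}=z_iz_j+\frac{J_{ij}}{(1+y_{ij})^2}
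=z_iz_j+\frac{J_{ij}(1+J_{ij}^2)-2J_{ij}^2\sigma_i\sigma_j}{(1-J_{ij}^2)^2}.
\end{equation}
Under the signed weights $\prod_{e\in\Gamma}y_e/\prod_e(1+y_e)$, the edge indicators of $\Gamma$ are independent with means $y_e/(1+y_e)$. The degrees $d_i$ and $d_j$ share only the edge $ij$. Therefore
\[
\omega_{ij}\prod_e(1+y_e)=\sigma_i\sigma_j\sum_\Gamma(1-d_i)(1-d_j)\prod_{e\in\Gamma}y_e .
\]
Multiplying by $\sigma_T$ and averaging over $\sigma$ gives
\[
\la\omega_{ij}\sigma_T\ra=\big[(1-d_i)(1-d_j)\big]_{T\triangle\{i,j\}} .
\]
In this sum, $1-d_i=1_{\{i\in T\}}-\hat d_i$, and likewise for $j$. Define the arrays
\[
\Xi_{jl}=[\hat d_j]_{\{j\}\triangle\{l\}},\qquad
\Upsilon_{ij,kl}=[\hat d_i\hat d_j]_{\{i,j\}\triangle\{k\}\triangle\{l\}}\quad(i\ne j).
\]
For a symmetric matrix $M$ with zero diagonal, and for every $k$, we obtain
\begin{equation}\label{eq:ident}
\la\omega_{ij}\,\sigma^TM\sigma\ra=2M_{ij}-2(M\Xi^T)_{ij}-2(\Xi M)_{ij}+\sum_{k',l}\Upsilon_{ij,k'l}M_{k'l},
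\qquad \la\omega_{ij}\ra=\Upsilon_{ij,kk}.
\end{equation}

\emph{Step 3: the error arrays.} We show that
\begin{equation}\label{eq:err}
\EE_1\big[1_\Omega(\|\Xi\|_F^2+\|\Upsilon\|_F^2)\big]\le C .
\end{equation}
Let $|V|\le2$, let $E_V$ be the set of pairs meeting $V$, and let $f$ depend only on $\Gamma\cap E_V$. Then
\[
[f]_T=\frac{Z_V}Z\sum_{\Gamma\subset E_V}f(\Gamma)\la\sigma_T\sigma_{\partial\Gamma}\ra_V\prod_{e\in\Gamma}J_e .
\]
Under $\la\cdot\ra_V$, the labels in $V$ are uniform and independent of the rest. Jensen's inequality thus gives $Z/Z_V\ge\prod_{e\in E_V}(1-J_e^2)^{1/2}\ge c$ on $\Omega$. Now use $d\PP_1=Z\,d\PP_0$ and the orthogonality under $\PP_0$ of the products $\prod_{e\in\Gamma}J_e$. This gives
\begin{equation}\label{eq:cavity}
\EE_1\big[1_\Omega[f]_T^2\big]\le C\sum_{\Gamma\subset E_V}f(\Gamma)^2n^{-|\Gamma|}\,\EE_1\la\sigma_T\sigma_{\partial\Gamma}\ra_V^2 .
\end{equation}
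A term vanishes unless $T$ and $\partial\Gamma$ agree on $V$.

For $\Xi_{jl}$ take $V=\{j\}$, so that $\Gamma$ is a star with $m\ge2$ leaves. If $l\ne j$, then $m$ is odd. Summing over $l\ne j$ and the leaves gives at most $(m^2/m!)\,n\,\EE_1\la R^{m+1}\ra_V$. If $l=j$, then $m$ is even and we get at most $(m^2/m!)\,\EE_1\la R^m\ra_V$. By Lemma \ref{lem:perc} and $|R|\le1$, the total for each $j$ is $O(1/n)$.

For $\Upsilon_{ij,kl}$ take $V=\{i,j\}$. Let $\iota\in\{0,1\}$ indicate whether $ij\in\Gamma$, and write $d_i=m+\iota$ and $d_j=m'+\iota$. Suppose that exactly $q\in\{0,1,2\}$ of the indices $k,l$ lie outside $V$. Summing over these indices and over the neighbors of $i$ and $j$ gives at most
\[
\frac{d_i^2d_j^2}{m!\,m'!}\,n^{q-\iota}\,\EE_1\la R^{m+m'+q}\ra_V .
\]
A nonzero term has $d_i,d_j\ge2$, and at least $q$ of these two degrees are odd. So $m+m'+q\ge2(2+q-\iota)$. By Lemma \ref{lem:perc}, the total for each $(i,j)$ is $O(n^{-2})$. This proves \eqref{eq:err}.

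\emph{Step 4: conclusion.} Choose $M$ symmetric, with zero diagonal and $\|M\|_F=1$, to maximize the posterior variance of $Y=\sigma^TM\sigma$. This variance equals $2\Lambda$.

Let $H=B^{-1}$. The matrix $(H_{ik}^2)$ is a principal submatrix of $H\otimes H$, so it is at least $cI$. Hence there is a diagonal matrix $D$ with $\|D\|_F\le C$ such that $N=H(M+D)H$ has zero diagonal. Since $\sigma^TD\sigma$ is constant, \eqref{eq:omega} shows that, up to additive constants,
\[
Y=z^TNz=\sum_{i\ne j}N_{ij}\omega_{ij}+\sigma^TN'\sigma,\qquad \|N\|_F\le C,\quad\|N'\|_F\le C\varepsilon^2 .
\]
Take the posterior covariance of both sides with $Y$. The last term contributes at most $C\varepsilon^2\Lambda$, which can be absorbed on the left. For the other term use \eqref{eq:ident}, together with $\sum_{i\ne j}\la\omega_{ij}\ra^2\le\|\Upsilon\|_F^2/n$ and $|\la Y\ra|\le\|\la\sigma\sigma^T\ra\|_F$. On $\Omega$ this gives
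\[
\Lambda\le C\Big(1+\|\Xi\|_F+\|\Upsilon\|_F+n^{-1/2}\|\Upsilon\|_F\,\|\la\sigma\sigma^T\ra\|_F\Big).
\]
Lemma \ref{lem:perc} gives $\EE_1\|\la\sigma\sigma^T\ra\|_F^2\le Cn$. The claim follows from \eqref{eq:err} and Cauchy--Schwarz.
\end{proof}

\subsection{Comparison with a Markov Projection}\label{sec:markov}

Call a sweep \emph{finite} if it is deterministic and each question depends on finitely many graphs $G_t$. By martingale convergence, any deterministic sweep can be replaced by a finite one of the same depth and width, so that the transcript changes with probability at most $1/n$ under both hypotheses.

\begin{Proposition}\label{prop:main}
Suppose that $\rho^*<1$, and fix $\delta>0$. There are constants $w_0,C>0$ such that the following holds for all large $n$. For each finite sweep with $b\ge1$ questions and width $w_0$, there is a law $\MM^\Pi$ on its transcripts with
\[
\KL(\MM^\Pi\|\PP_0^\Pi)\le\frac{\Delta^2}2+\delta,\qquad
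\TV(\MM^\Pi,\PP_1^\Pi)\le C\sqrt{\frac{b\log^3n}n}.
\]
\end{Proposition}

The law $\MM$ will be a Markov process with the same one-time marginals as the planted process, in the spirit of Gy\"ongy \cite{G86}. As is usual in communication complexity \cite{BJKS04}, we use only the fact that each leaf is a product event. We also use the standard entropy formula for jump processes \cite{L12}. If two such processes have intensities $\nu$ and $\nu_0$, their relative entropy is that of the initial states plus $\EE\int\sum\nu_0\,\varphi(\nu/\nu_0)$, where the sum is over the possible jumps.

\begin{proof}
\emph{Step 1: a chain of windows.} Fix an integer $K$, to be chosen below. Put $w_0=1/K$, $t_j=j/K$ for $0\le j\le K$, and $t_{-1}=0$. Let $\mathcal T$ consist of the $t_j$ and all the thresholds in the sweep. For one pair with quantile $U$, let $X^0$ be constant and let
\[
X^j=\big(1_{\{U\le t\}}\big)_{t\in\mathcal T\cap[t_{j-2},t_j]},\qquad1\le j\le K .
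\]
We regard the ranges of the different $X^j$ as disjoint. Every question is a function of $\bX_j=(X_e^j)_e$ for some $j$. So every leaf $y$ is an event of the form $\bigcap_{j=1}^K\{\bX_j\in\mathcal R_{y,j}\}$.

For any law of $U$, the sequence $X^0,\dots,X^K$ is Markov. Indeed, if $U\le t_{j-2}$ then $X^j$ determines all later terms. If $U>t_j$ it determines all earlier terms. Otherwise it determines all terms.

Let $J(x)$ and $J(x,x')$ be the conditional means of $s_n(U)/\sqrt n$, for uniform $U$, given one term and given two consecutive terms. Let $\kappa$ be the transition kernel under $\PP_0$. Given $\sigma_e=\pm1$, the kernel is
\[
\kappa^\pm(x,x')=\kappa(x,x')\,\frac{1\pm J(x,x')}{1\pm J(x)} .
\]
By \eqref{eq:hazard} and Jensen's inequality,
\begin{equation}\label{eq:info}
n\,\EE_0J(X^j)^2\le\rho_n(t_{j-2})+\int_{t_{j-2}}^{t_j}h_n^2,\qquad
n\,\EE_0\big(J(X^{j-1},X^j)-J(X^{j-1})\big)^2\le\int_{t_{j-1}}^{t_j}h_n^2 .
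\end{equation}
Let $\varrho_j$ be the limit of the first bound as $n\to\infty$. Put $\varrho_0=0$ and $\bar\varrho_j=\max(\varrho_{j-1},\varrho_j)$. As $K\to\infty$, we have $\bar\varrho_j-\rho(t)\to0$ uniformly over $j$ and $t\in[t_{j-1},t_j]$. We choose $K$, independently of the sweep, so that
\begin{equation}\label{eq:K}
\max_j\bar\varrho_j<1,\qquad
\frac14\sum_{j=1}^K\frac{\bar\varrho_j^{\,2}}{1-\bar\varrho_j}\int_{t_{j-1}}^{t_j}h^2<\frac{\Delta^2}2+\delta .
\end{equation}

\emph{Step 2: the projection.} Extend $\bX_j$ to a process $\bX_u$, $u\in[0,K]$, as follows. In stage $j$, each pair switches from $X_e^{j-1}$ to $X_e^j$ at an independent uniform time in $(j-1,j)$. We call these times the \emph{clocks}, and write $v=u-j+1$. Given $\sigma$, the process is Markov with generator
\[
\cL_\sigma f(\bx)=\frac1{1-v}\sum_e\sum_{x'}\kappa^{\sigma_e}(x_e,x')\big(f(\bx^{e\to x'})-f(\bx)\big).
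\]
Here and below, $e$ ranges over the pairs that have not yet switched in the current stage.

At each time in stage $j$, the state $\bX_u$ is an observation of the kind in Section \ref{sec:post}, with information at most $\bar\varrho_j+o(1)$. Let $\la\cdot\ra$ be the posterior given the current state. Let $\MM$ be the law of the Markov process with generator $\bar\cL=\la\cL_\sigma\ra$. Its switching kernel is
\begin{equation}\label{eq:kbar}
\bar\kappa_e(x')=\la\kappa^{\sigma_e}(x_e,x')\ra=\kappa(x_e,x')\,\frac{1+c_eJ(x_e,x')}{1+c_eJ(x_e)} .
\end{equation}

Summing the forward equation over $\sigma$ shows that $\bX_u$ has the same law under $\MM$ and $\PP_1$ for each $u$. The probability fluxes between states then agree as well. Hence the reversed generator of $\MM$ is $\bar\cL'=\la\cL'_\sigma\ra$, where $\cL_\sigma'$ is the reversed generator given $\sigma$. The latter has the same form as $\cL_\sigma$, with rate $1/v$ and the roles of $x$ and $x'$ exchanged.

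\emph{Step 3: relative entropy.} Given the other pairs, $e$ is unswitched and in state $x$ with probability $(1-v)(1+c_eJ(x))\PP_0(X^{j-1}=x)$. By \eqref{eq:kbar} and the entropy formula,
\[
\KL(\MM\|\PP_0)\le\frac{1+o(1)}2\binom n2\sum_{j=1}^K\EE_0\big(J(X^{j-1},X^j)-J(X^{j-1})\big)^2\sup_{j-1<u<j}\EE_1c_e^2 .
\]
Lemma \ref{lem:perc}, \eqref{eq:info} and \eqref{eq:K} now give, for large $n$,
\begin{equation}\label{eq:KL}
\KL(\MM\|\PP_0)\le\Delta^2/2+\delta .
\end{equation}
This holds on path space, clocks included. The first claim follows by data processing.

\emph{Step 4: the probability of one leaf.} Fix a leaf $y$. Let $\alpha_u(\bx)$ be the probability under $\MM$, given $\bX_u=\bx$, that the constraints of $y$ at times $j\le u$ hold. Define $\beta_u(\bx)$ in the same way for the times $j>u$. Let $\pi_u(\bx,\sigma)$ be the law of $(\bX_u,\sigma)$ under $\PP_1$. Let $p_u(\bx,\sigma)$ be its part on which the constraints at times $j\le u$ hold. Inside each stage,
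\[
\partial_u\alpha=\bar\cL'\alpha,\qquad\partial_u\beta=-\bar\cL\beta,\qquad\partial_up=\cL_\sigma^*p,\qquad
\cL_\sigma^*(\alpha\pi)=\alpha\,\partial_u\pi+\pi\,\cL_\sigma'\alpha .
\]
So the difference $D=\alpha\pi-p$ satisfies $\partial_uD=\cL_\sigma^*D-\pi(\cL'_\sigma-\bar\cL')\alpha$. The off-diagonal entries of $\cL_\sigma^*$ are nonnegative. Therefore the positive part of $D$ satisfies, for almost every $u$,
\[
\partial_uD_+\le\cL_\sigma^*D_++\pi\,|(\cL'_\sigma-\bar\cL')\alpha| .
\]

Consider $\sum_{\bx,\sigma}D_+\beta$. It is zero at $u=0$ and at least $\MM(y)-\PP_1(y)$ at $u=K$. It is continuous at integer times, because there the indicator of $\mathcal R_{y,j}$ only moves from $\beta$ to $D_+$. Differentiating and using $D_+\le\alpha\pi$, we get
\begin{equation}\label{eq:leaf}
\big(\MM(y)-\PP_1(y)\big)_+\le\int_0^K\sum_{\bx,\sigma}\pi\Big(\alpha\,|(\cL_\sigma-\bar\cL)\beta|+\beta\,|(\cL_\sigma'-\bar\cL')\alpha|\Big)du .
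\end{equation}
The left side sums over $y$ to $\TV(\MM^\Pi,\PP_1^\Pi)$. Let $\mathcal I$ and $\mathcal I'$ be the sums over $y$ of the two terms on the right.

\emph{Step 5: two entropy bounds.} Conditioning $\MM$ on $\Pi=y$ multiplies the rate of the switch $e\to x'$ by $r_{e,x'}=\beta(\bx^{e\to x'})/\beta(\bx)$. If $\beta(\bx)=0$, then $\beta$ also vanishes at every possible successor of $\bx$, so such states do not contribute to $\mathcal I$. Put
\[
r_e=\sum_{x'}\bar\kappa_e(x')\,r_{e,x'},\qquad \mathcal E_e=\sum_{x'}\bar\kappa_e(x')\,\varphi(r_{e,x'}).
\]
Since $\KL(\MM(\cdot\mid y)\|\MM)=-\log\MM(y)$ and there are at most $2^b$ leaves,
\begin{equation}\label{eq:ent1}
\EE_\MM\int_0^K\sum_e\mathcal E_e\,\frac{du}{1-v}\le b\log2 .
\end{equation}

The total rates $r_e$ obey a much stronger bound, because the sweep does not see the clocks. Let $\mathcal V=(\bX_0,\dots,\bX_K)$. Under $\PP_0$, the clocks are uniform and independent of $\mathcal V$. Under $\MM$, let $\nu_e/(1-v)$ be the intensity of the clock of $e$, given $\mathcal V$ and the past. Both $\Pi$ and $\bX_u$ are functions of $\mathcal V$ and the past, so $r_e=\EE_\MM[\nu_e\mid\Pi,\bX_u]$. By Jensen's inequality,
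\begin{equation}\label{eq:ent2}
\EE_\MM\int_0^K\sum_e\varphi(r_e)\frac{du}{1-v}\le\EE_\MM\int_0^K\sum_e\varphi(\nu_e)\frac{du}{1-v}\le\KL(\MM\|\PP_0)\le C .
\end{equation}
Here the middle expression is the conditional relative entropy of the clocks given $\mathcal V$. The second inequality is then the chain rule, and the third is \eqref{eq:KL}.

\emph{Step 6: summing over the leaves.} We have
\[
(\cL_\sigma-\bar\cL)\beta=\frac\beta{1-v}\sum_e(\sigma_e-\la\sigma_e\ra)\,\xi_e,\qquad
\xi_e=\frac12\sum_{x'}(\kappa^+-\kappa^-)(x_e,x')\,(r_{e,x'}-1).
\]
The coefficients $\xi_e$ do not depend on $\sigma$. Note that $|\kappa^+-\kappa^-|\le C\varepsilon\bar\kappa_e$ and $(r-1)^2\le2(1+r)\varphi(r)$. With Cauchy--Schwarz, these give
\[
|\xi_e|\le C\varepsilon(1+r_e),\qquad\xi_e^2\le C\varepsilon^2(1+r_e)\,\mathcal E_e .
\]
For the pairs with $r_e\le2$, use the second bound and the definition of $\Lambda$. For the other pairs, use the first bound and $1+r_e\le8\varphi(r_e)$. The result is
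\begin{equation}\label{eq:split}
\Big\la\Big|\sum_e(\sigma_e-\la\sigma_e\ra)\xi_e\Big|\Big\ra\le C\varepsilon\Big\{\Big(\Lambda\sum_e\mathcal E_e\Big)^{1/2}+\sum_e\varphi(r_e)\Big\}.
\end{equation}

By the Markov property, $\alpha\beta\sum_\sigma\pi=\MM(\bX_u=\bx,\Pi=y)$. So $\mathcal I$ is the $\MM$-expectation of the left side of \eqref{eq:split}, integrated against $du/(1-v)$.

On the set $\{1-v<n^{-2}\}$, use only $|\xi_e|\le C\varepsilon(1+r_e)$. The mean of $r_e$ given $\bX_u$ is one, and the mean number of unswitched pairs is $\binom n2(1-v)$. Hence this set contributes at most $C\varepsilon$.

On the remaining set, $\int du/(1-v)\le2K\log n$. Moreover $\EE_\MM\Lambda=\EE_1\Lambda\le C$ at every time, by Lemma \ref{lem:cov}. Combining \eqref{eq:split} with Cauchy--Schwarz, \eqref{eq:ent1} and \eqref{eq:ent2} gives
\[
\mathcal I\le C\varepsilon\big(\sqrt{b\log n}+1\big).
\]

Steps 5 and 6 apply equally to the reversed process, with $\alpha$ in place of $\beta$. Indeed, its kernels have the same form, $\KL(\MM\|\PP_0)$ is invariant under time reversal, and the initial term in the entropy formula is nonnegative. So $\mathcal I'$ obeys the same bound. Since $\varepsilon=C\log n/\sqrt n$, the second claim follows.
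\end{proof}

\subsection{Proof of Theorem \ref{thm:limit} and Theorem \ref{thm:power}}\label{sec:pf1}

For $k\ge3$ and $0<t<1$, define the signed cycle count
\[
C_k(t)=n^{-k/2}\sum_{\Gamma}\prod_{e\in\Gamma}\frac{1_{\{U_e\le t\}}-t}{1-t},
\]
where $\Gamma$ ranges over the $k$-cycles of the complete graph. Put $\mu(t)=a(t)/(1-t)$ and $\eta(t)=t/(1-t)$. The following lemma is a multi-threshold version of standard results \cite{J94,B18,YS22}.

\begin{Lemma}\label{lem:clt}
Under each hypothesis, any fixed finite family of the $C_k(t)$ is asymptotically normal. The limiting covariance of $C_k(t)$ and $C_l(t')$ is $1_{\{k=l\}}\eta(t\wedge t')^k/(2k)$. The limiting mean of $C_k(t)$ is $0$ under $\PP_0$ and $\mu(t)^k/(2k)$ under $\PP_1$.
\end{Lemma}

\begin{proof}
Under $\PP_0$, the edge factors are bounded and centered, with covariance $\eta(t\wedge t')$. In a nonzero term of a mixed moment, every edge, and hence every node, lies in at least two of the cycles. The terms that survive in the limit have every node in exactly two cycles. This forces the cycles to coincide in disjoint pairs. There are $(1+o(1))n^k/(2k)$ cycles of length $k$, so the moments converge to the stated Gaussian moments.

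Under $\PP_1$, condition on $\sigma$ and split each factor into its mean $(\mu(t)+o(1))\sigma_e/\sqrt n$ and a centered part. The product of the $\sigma_e$ around a cycle is one, which gives the stated mean. The fully centered terms are handled as under $\PP_0$. In each remaining term, the $l$ centered edges cover $m\ge l+1$ nodes. The sum of the terms of this type has second moment $O(n^{l-m})=O(1/n)$.
\end{proof}

Take cycle lengths $3\le k\le\ell$ and a grid $0=t_0<t_1<\dots<t_m<1$. The limit in Lemma \ref{lem:clt} has independent increments in $t$. It is therefore a Gaussian shift whose squared Mahalanobis length is
\begin{equation}\label{eq:grid}
\sum_{k=3}^\ell\frac1{2k}\sum_{i=1}^m\frac{\big(\mu(t_i)^k-\mu(t_{i-1})^k\big)^2}{\eta(t_i)^k-\eta(t_{i-1})^k}
\le\sum_{k=3}^\ell\frac1{2k}\int_0^1\frac{\{(\mu^k)'\}^2}{(\eta^k)'}
=\frac12\sum_{k=3}^\ell\int_0^1\rho^{k-1}h^2 .
\end{equation}
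Here we used Cauchy--Schwarz, $\mu'=h/(1-t)$, $\eta'=(1-t)^{-2}$ and $\mu^2/\eta=\rho$. Along dyadic grids, the left side converges to the right side by martingale convergence. If $\rho^*<1$, the right side increases to $\Delta^2$ as $\ell\to\infty$.

\medskip
\noindent{\bf Proof of Theorem \ref{thm:power}.} Fix $\ell$ and a grid, and compare each $C_k(t_i)$ with finitely many constants. This takes a bounded number of questions of width zero. Call the outcome $T$. Its limit laws are those of a quantized Gaussian shift of length at most $\Delta$. As $\ell$, the grid and the quantization are refined, the relative entropy of these limit laws tends to $\Delta^2/2$, and their Neyman--Pearson power at level $\gamma$ tends to $g(\gamma)$. Refining sufficiently slowly with $n$ proves (II).

For (I), take any sequence of finite sweeps within the budget, with rejection indicators $\psi_n$. Fix $\delta>0$, and append the questions for a $T$ whose limiting relative entropy is at least $\Delta^2/2-\delta$. Every subsequence has a further subsequence along which the laws of $(\psi_n,T)$ under $\PP_0$ and $\PP_1$ converge, say to $\nu_0$ and $\nu_1$. By Proposition \ref{prop:main} and lower semicontinuity,
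\[
\KL(\nu_1\|\nu_0)\le\Delta^2/2+\delta .
\]
By the chain rule, the conditional relative entropy of $\psi$ given $T$ is at most $2\delta$. Pinsker's inequality and the Neyman--Pearson lemma then give
\[
\nu_1(\psi=1)\le\sum_z\nu_1(T=z)\,\nu_0(\psi=1\mid T=z)+\sqrt\delta\le g\big(\nu_0(\psi=1)\big)+\sqrt\delta .
\]
The sequence and $\delta$ were arbitrary, and $g$ is continuous. So (I) holds uniformly over finite sweeps, and hence over deterministic sweeps. Since $g$ is concave, it extends to randomized sweeps by averaging. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{thm:limit}.} Part (I) follows from Theorem \ref{thm:power}(I), because $g(0)=0$. For (II), choose $t$ with $\rho(t)\ge1$. The vector $(C_k(t))_{3\le k\le\ell}$ has limiting squared shift $\sum_{k=3}^\ell\rho(t)^k/(2k)$, which diverges with $\ell$. The corresponding linear test is one question about $G_t$. It is consistent if $\ell$ grows sufficiently slowly. \qed

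\subsection{Proof of Theorem \ref{thm:cost}}\label{sec:pf2}

We apply the power method to a score-transformed matrix, as in the spectral test of \cite{PWBM18}. Let $\bar s$ be the average of $s$ over each cell of the grid $\{j/K\}$. Since $\lambda>1$, we can fix $K$ so that $\theta=\|\bar s\|_{L^2}>1$. Put $W_{ij}=\bar s(U_{ij})/(\theta\sqrt n)$ and $W_{ii}=0$. Then $W$ is a known linear combination of the adjacency matrices of $G_{1/K},\dots,G_1$.

Under $\PP_0$, $W$ is a Wigner matrix and $\|W\|\to2$ in probability. Under $\PP_1$, couple each $U_e$ to a uniform variable independent of $\sigma$, so that the two differ with probability $O(n^{-1/2})$. Let $W^0$ be the resulting Wigner matrix. Applying \eqref{eq:norm} to the centered difference, given $\sigma$, yields
\[
\|W-W^0-\theta\sigma\sigma^T/n\|\to0\quad\text{in probability.}
\]
For a normalized Wigner matrix with a fixed bounded entry law, an independent rank-one perturbation with eigenvalue $\theta>1$ moves the largest eigenvalue to $\theta+1/\theta$ \cite{PRS13}. So $\|W\|\to\theta+1/\theta>2$ under $\PP_1$.

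Draw $x_0$ uniformly from the unit sphere. Given $x_k$, ask each graph $G_{j/K}$ for the leading binary digits of the product of its adjacency matrix with $x_k$. Use enough digits to form $x_{k+1}$ with $\|x_{k+1}-Wx_k\|_2\le n^{-2}$. Stop at $k=\lceil C\log n\rceil$. With probability tending to one, all the numbers involved are polynomially bounded. So $O(\log n)$ digits per coordinate suffice, and the total number of questions is $O(n\log^2n)$.

With probability tending to one, the component of $x_0$ along an eigenvector attaining $\|W\|$ has absolute value at least $1/n$. The accumulated rounding error is at most $kn^{-2}\|W\|^k$. Hence
\[
(2n)^{-1/k}\|W\|\le\|x_k\|_2^{1/k}\le2^{1/k}\|W\| .
\]
For large $C$, comparing $\|x_k\|_2^{1/k}$ with the midpoint of $2$ and $\theta+1/\theta$ gives a consistent test. \qed

\end{document}
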